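\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tlw}{t_{\mathrm{lw}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}

\title{Label-by-Label Recovery in the Labeled SBM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaudio and Liu showed that a few eigenvectors of each label's graph suffice for exact community recovery in the Labeled Stochastic Block Model (LSBM), down to the information-theoretic threshold $t_c$. We determine the power of all algorithms that summarize the labels separately and then combine the summaries. When the number of labels is of order $\log n$, a new threshold $\tlw$ appears. It is given by a Chernoff--Hellinger divergence in which the community of each neighbor is replaced by its posterior in a tree reconstruction problem. Below $\tlw$, every choice of summaries fails unless their total length is a constant fraction of the length of the input. Above $\tlw$, a polynomial-time algorithm succeeds with a constant number of bits per vertex and label. The lower bound holds for all positive parameters. The algorithm matches it for two symmetric communities at every degree, and for general communities outside a bounded window of degrees. Consequently, for generic parameters, separate summaries can reach $t_c$ if and only if there are $o(\log n)$ labels.
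\end{abstract}

\maketitle

\section{Introduction}

In the Labeled Stochastic Block Model (LSBM) of Heimlicher, Lelarge, and Massouli\'e \cite{HLM}, each of $n$ vertices belongs to one of $k$ hidden communities. Each pair of vertices displays a label from $\{0,1,\dots,L\}$, whose distribution depends on the two communities. A nonzero label may record the type of an interaction, the day on which it occurred, or the site that stores it. When degrees are logarithmic, the partition can be recovered exactly once the signal strength $t$ exceeds a threshold $t_c$ \cite{AS,YP16}.

Gaudio and Liu \cite{GL} reached $t_c$ for fixed $L$ with a spectral algorithm that has a notable structure. It examines the graph of each label separately and reduces it to $k$ numbers per vertex. From these numbers alone it produces a short list of partitions that contains the true one. Thus nearly all of the data can be discarded, one label at a time, at no cost. Many methods for multilayer and distributed networks have the same structure, which is known there as late fusion. We call such algorithms \emph{labelwise}. They may use eigenvectors, clusterings, learned embeddings, or any other summary.

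In this paper we ask when a labelwise algorithm can be optimal, and what its exact threshold is when it cannot. The critical case is $L\asymp\log n$. Each label then forms a graph of bounded average degree, governed by a parameter $d$, and the whole input occupies $\Theta(n\log^2 n)$ bits. We define an explicit threshold $\tlw(d)$ and prove the following.
\begin{enumerate}
\item If $t<\tlw(d)$, then every labelwise algorithm whose summaries have $o(n\log^2 n)$ bits in total fails with high probability (Theorem \ref{thm:lower}). Neither the form of the summaries nor the running time is restricted.
\item If $t>\tlw(d)$, then a polynomial-time labelwise algorithm succeeds with $O(n\log n)$ bits (Theorem \ref{thm:upper}). We prove this for two symmetric communities at every $d$, and for general communities when $d$ is small or large.
\item Generically, $\tlw(d)>t_c$ for every $d$, while $\tlw(d)\to t_c$ as $d\to\infty$. Hence labelwise algorithms are optimal exactly when $L=o(\log n)$ (Corollary \ref{cor:iff}).
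\end{enumerate}
The formula for $\tlw$ joins the two classical thresholds of the subject. It has the Chernoff--Hellinger form of $t_c$. For two symmetric communities, it is finite exactly when some individual label is above the Kesten--Stigum threshold.

\medskip\noindent\textbf{Related Work.}
The optimality of spectral algorithms without a cleanup phase was established by Abbe, Fan, Wang, and Zhong \cite{AFWZ} for two symmetric communities. It was extended to censored and labeled models in \cite{DGMS,GL}. The negative results in this line concern particular procedures. Dhara, Gaudio, Mossel, and Sandon \cite{DGMS} rule out thresholding a linear combination of two eigenvectors of one matrix, and Zhang \cite{Zhang} finds the error exponent of spectral clustering with $k$-means. Our lower bound concerns the information contained in the summaries, so it applies to every way of using them. We are not aware of an earlier sharp recovery threshold of this kind.

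Methods that embed each network separately are analyzed in \cite{MASE,FWWZ}, and Paul and Chen \cite{PC} compare early, intermediate, and late fusion. For weak recovery from sparse layers that are observed jointly, see \cite{GHL}. Our lower bound uses the fact that a short message cannot say which vertices are adjacent. The same fact underlies lower bounds for the hidden matching problem \cite{GKKRW} and for streaming maximum cut \cite{KK}; see also the $n\log n$ bounds of \cite{LNSW}. Here the summaries do carry a linear amount of information about the communities, and the task is to identify that information exactly. We do so with independent samples from the posterior. Such samples are a standard tool in spin glass theory, and were recently used to bound the information in a short message in Gaussian regression \cite{OAI}. We also use the random-order chain rule behind Montanari's pinning lemma \cite{Mon}.

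Our algorithm builds on optimal partial recovery in the sparse SBM. The idea of clustering the graph outside a neighborhood and treating the result as a noisy boundary condition is due to Mossel, Neeman, and Sly \cite{MNS}. That this noise is harmless was proved for two symmetric communities by Yu and Polyanskiy \cite{YuP}, and for various models with a strong signal in \cite{MNS,ACGP,CS,GP}.

\medskip\noindent\textbf{Notation.}
The vertex set is $V=[n]$. We write $H$, $I$, and $\KL$ for entropy, mutual information, and relative entropy, in natural units. The conditional law of $Y$ given $\Omega$ is $P_{Y\mid\Omega}$. The restriction of a vector $\sigma$ to a set $S$ is $\sigma_S$, and $\sigma_{-v}=\sigma_{V\setminus\{v\}}$. The standard basis vectors are $e_1,\dots,e_k$, and $\|\cdot\|$ is the Euclidean or operator norm. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

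\medskip\noindent\textbf{Organization.}
Section \ref{sec:model} defines the model and the threshold, and states the lower bound. Section \ref{sec:alg} presents the algorithm, which is analyzed in Section \ref{sec:upper}. Section \ref{sec:lower} proves the lower bound. The Appendix contains the remaining facts about trees.

\section{Model and Labelwise Threshold}\label{sec:model}

\subsection{Model Definition}
We let the number of labels grow by allowing many labels of each of finitely many kinds.

\begin{definition}
Fix $k\ge2$, a probability vector $\pi\in(0,1)^k$, and $t>0$. Fix symmetric $k\times k$ matrices $Q^{(a)}=(q^{(a)}_{ij})$, $a\in[r]$, with positive entries and $\sum_a q^{(a)}_{ij}=1$. Let $s=s_n\in\mathbb N$ and $d_n>0$ satisfy
\[ s\,d_n=(t+o(1))\log n .\]
There are $L=rs$ nonzero labels, $s$ of each \emph{kind} $a\in[r]$.
\begin{enumerate}
\item The communities $\sigma_v$, $v\in V$, are independent with law $\pi$.
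\item Given $\sigma$, the pairs of vertices are labeled independently. A pair in communities $i,j$ receives any given label of kind $a$ with probability $d_nq^{(a)}_{ij}/n$, and receives the label $0$ with the remaining probability.
\end{enumerate}
We write $G_\ell$ for the graph of pairs with label $\ell\in[L]$.
\end{definition}

The case $s=1$ is the model of \cite{GL}. For every $s$, the kinds of the labels form a sufficient statistic, so the information-theoretic threshold does not depend on $s$. We assume throughout that any two communities have different rows in some $Q^{(a)}$. Otherwise they cannot be told apart even from the full data.

\begin{definition}
A \emph{labelwise algorithm} maps each $G_\ell$ to a string $M_\ell$ of $b_\ell$ bits, and then computes a partition of $V$ from $(M_1,\dots,M_L)$. Its \emph{length} is $\sum_\ell b_\ell$. The maps may depend on $\ell$, on the parameters, and on shared randomness. The algorithm achieves \emph{exact recovery} if it outputs the community partition w.h.p.
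\end{definition}

Our main regime is $d_n\to d\in(0,\infty)$, so that $L\asymp\log n$. Listing the edges of every $G_\ell$ then takes $O(n\log^2n)$ bits w.h.p., and so a labelwise algorithm of that length can reach $t_c$.

\subsection{Labelwise Threshold}
For a matrix $Q$, communities $i\ne j$, a number $\lambda\in[0,1]$, and a probability vector $p\in\mathbb R^k$, let
\[
\psi_{ij\lambda}(p)=(1-\lambda)(Qp)_i+\lambda(Qp)_j-(Qp)_i^{1-\lambda}(Qp)_j^{\lambda}.
\]
This function is nonnegative and convex in $p$. We write $\psi^{(a)}_{ij\lambda}$ when $Q=Q^{(a)}$. The information-theoretic threshold (\cite[Theorem 3]{YP16}, \cite{GL}) is given by
\begin{equation}\label{eq:tc}
\frac1{t_c}=\min_{i\ne j}\ \max_{\lambda\in[0,1]}\ \sum_{a=1}^r\sum_{m=1}^k\pi_m\,\psi^{(a)}_{ij\lambda}(e_m).
\end{equation}

Near a typical vertex, the graph of a label with matrix $Q$ looks like the following random tree. The community of the root has law $\pi$. A vertex in community $i$ has $\mathrm{Poisson}(d\pi_mq_{im})$ children in community $m$, independently for each $m$. Let $T_R$ be the rooted tree cut at depth $R$, up to isomorphism, with the vertices at depth $R$ marked by their communities. All other communities are hidden. Let $X_R\in\mathbb R^k$ be the posterior law of the root's community given $T_R$.

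By the Markov property, $X_R$ is also the posterior given the whole tree and all communities at depth at least $R$. It is therefore a backward martingale, and converges almost surely to a limit $X$. We write $X^{(a)}$ when $Q=Q^{(a)}$.

\begin{definition}
The \emph{labelwise threshold} $\tlw(d)\in(0,\infty]$ is given by
\begin{equation}\label{eq:tlw}
\frac1{\tlw(d)}=\min_{i\ne j}\ \max_{\lambda\in[0,1]}\ \sum_{a=1}^r\E\,\psi^{(a)}_{ij\lambda}\big(X^{(a)}\big).
\end{equation}
\end{definition}

Thus \eqref{eq:tlw} is obtained from \eqref{eq:tc} by replacing the true community $e_m$ of a neighbor with the belief $X^{(a)}$ that one label can form about it.

\begin{theorem}\label{thm:lower}
Suppose that $d_n\to d\in(0,\infty)$ and $t<\tlw(d)$, and let $A\ge0$. There is a constant $C$ such that for every $\beta>0$, every labelwise algorithm of length at most $\beta n\log^2n$ finds the community partition with probability at most $C\beta^{1/4}+o(1)$. This holds even if the algorithm may output a list of $n^A$ candidate partitions. In particular, algorithms of length $o(n\log^2n)$ fail w.h.p.
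\end{theorem}

A unit vector whose entries are rounded to multiples of $n^{-1/2-o(1)}$ can be stored in $o(n\log n)$ bits. The algorithm of \cite{GL} chooses its output among $2^{kL}=n^{O(1)}$ candidates computed from $kL$ eigenvectors. Theorem \ref{thm:lower} therefore covers that algorithm at this precision.

\begin{proposition}\label{prop:compare}
The function $\tlw(d)$ is nonincreasing and tends to $t_c$ as $d\to\infty$. If some $Q^{(a)}$ is invertible, then $\tlw(d)>t_c$ for every $d$.
\end{proposition}

The proof is in the Appendix. As an example, call the model \emph{symmetric} if $k=2$, $\pi=(\frac12,\frac12)$, and
\[ q^{(a)}_{11}=q^{(a)}_{22}=\bar q_a(1+\theta_a),\qquad q^{(a)}_{12}=\bar q_a(1-\theta_a).\]
By symmetry and concavity the best $\lambda$ is $\frac12$. With $\mathsf m_a$ denoting the difference of the two entries of $X^{(a)}$, we obtain
\[
\frac1{\tlw(d)}=\sum_a\bar q_a\,\E\Big[1-\sqrt{1-\theta_a^2\mathsf m_a^2}\Big],
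\qquad
\frac1{t_c}=\sum_a\bar q_a\Big(1-\sqrt{1-\theta_a^2}\Big).
\]
It is classical that $\mathsf m_a=0$ almost surely if and only if $d\bar q_a\theta_a^2\le1$, which is the Kesten--Stigum condition (see \cite{EKPS,MNS}). If every kind satisfies it, then $\tlw(d)=\infty$. Short summaries then fail however far $t$ exceeds $t_c$.

\section{Labelwise Algorithm}\label{sec:alg}

A genie who knows $\sigma_{-v}$ classifies $v$ by counting its neighbors in each community. A single sparse label cannot supply these counts, because it cannot determine the communities of the neighbors. It can, however, report the neighborhood of $v$ to a large depth $R$, together with rough guesses of the communities on the boundary. We will see that this report is nearly as informative as $T_R$. The second stage learns from the data how the reports are distributed in each community, and then applies a likelihood rule.

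The \emph{view} of $v$ in a graph consists of $v$ and all edges incident to vertices at distance less than $R$ from $v$. Its \emph{boundary} is the set of vertices at distance exactly $R$. By \emph{spectral clustering} of a matrix $Z$ into $k$ parts, we mean applying a constant-factor approximation algorithm for $k$-means to the rows of the best rank-$k$ approximation of $Z$.

\begin{algorithm}[Summarize One Label]\label{alg:enc}
\emph{Input:} a graph $G$ and integers $R,K,N$. \emph{Output:} a symbol $y_v$ for each vertex $v$.
\begin{enumerate}
\item Assign each vertex independently to a uniformly random group $g\in[K]$.
\item For each $g$, let $U_g$ be the set of vertices at distance less than $R$ from group $g$. Apply the rough clustering described below to $G[V\setminus U_g]$, with the vertices presented in random order. Call the result $\xi_g:V\setminus U_g\to[k]$.
\item Let $v$ be in group $g$. Suppose that its view is a tree with at most $N$ vertices, and that no other member of the group is within distance $2R$ of $v$. Then set $y_v=(g,x)$, where $x$ is the isomorphism class of the view with its boundary marked by $\xi_g$. Otherwise set $y_v=(g,*)$.
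\end{enumerate}
\end{algorithm}

The symbols lie in a finite alphabet $\mathcal A$ that does not depend on $n$.

\begin{algorithm}[Combine the Summaries]\label{alg:dec}
\emph{Input:} symbols $y^\ell_v$ for $v\in V$ and $\ell\in[L]$, and a number $\gamma>0$. \emph{Output:} $\hat\sigma\in[k]^n$.
\begin{enumerate}
\item Let $Z$ be the matrix with entries $Z_{v,(\ell,y)}=\one\{y^\ell_v=y\}$. Split $V$ into $k$ parts by spectral clustering of $Z$.
\item Let $\hat P^\ell_i(y)$ be the fraction of the vertices $v$ of part $i$ that have $y^\ell_v=y$.
\item Let $\hat\sigma_v$ be an index $i$ that maximizes $\sum_{\ell}\log\big(\hat P^\ell_i(y^\ell_v)+\gamma\big)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is $d_0=d_0(\pi,Q^{(1)},\dots,Q^{(r)})$ with the following property. Suppose that $d_n\to d\in(0,\infty)$, that $t>\tlw(d)$, and that
\[
\text{(i) the model is symmetric,}\qquad\text{or (ii) } d\ge d_0,\qquad\text{or (iii) } d\le1 .
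\]
Then for suitable constants $R,K,N,\gamma$, applying Algorithm \ref{alg:enc} independently to each $G_\ell$ and then applying Algorithm \ref{alg:dec} achieves exact recovery. This labelwise algorithm runs in polynomial time and has length $O(n\log n)$.
\end{theorem}

It remains to specify the rough clustering for a label with matrix $Q$. Let $n'=|V\setminus U_g|$. We say that two communities are in the same \emph{class} if their rows in $Q$ are equal.
\begin{itemize}
\item In case (i) with $d\bar q\theta^2>1$, fix $\alpha<1$ such that $\alpha d\bar q\theta^2>1$. Retain each edge with probability $\min\{1,\alpha dn/(d_nn')\}$, and apply the non-backtracking estimator of \cite[Theorem 5]{BLM}.
\item In case (ii), delete all edges at vertices of degree more than $2d_n$. Apply spectral clustering to the adjacency matrix, with one part for each class.
\item In the remaining cases, let $\xi_g$ be constant.
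\end{itemize}

Theorems \ref{thm:lower} and \ref{thm:upper} show that $\tlw(d)$ is the sharp threshold in cases (i)--(iii). They also determine how many labels can be treated separately without loss.

\begin{corollary}\label{cor:iff}
Suppose that some $Q^{(a)}$ is invertible, and that $L/\log n$ has a limit in $[0,\infty]$. Labelwise algorithms of length $o(n\log^2n)$ achieve exact recovery for every $t>t_c$ if and only if this limit is $0$.
\end{corollary}

\begin{proof}
Suppose that the limit is $0$, so that $d_n\to\infty$, and let $t>t_c$. By Proposition \ref{prop:compare}, there is $d\ge d_0$ with $\tlw(d)<t$. Divide the edges of each $G_\ell$ uniformly at random among $\lfloor d_n/d\rfloor$ new labels, and apply Theorem \ref{thm:upper}.

Suppose that $s/\log n\to c\in(0,\infty)$. Choose $t$ with $t_c<t<\min\{2t_c,\tlw(2t_c/c)\}$. Then $d_n\to t/c$, and $t<\tlw(t/c)$ by monotonicity. So Theorem \ref{thm:lower} applies.

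Finally, suppose that $s/\log n\to\infty$, so that $d_n\to0$. Merge the labels of each kind into batches of size $\lceil1/d_n\rceil$, completing the last batch with extra labels that the algorithm ignores. Concatenating the summaries within each batch gives a labelwise algorithm of the same length for a model with $d=1$ and the same $t$. It fails for $t_c<t<\tlw(1)$.
\end{proof}

\section{Proof of Exact Recovery}\label{sec:upper}

We begin with two facts about the tree associated with one matrix $Q$. Let $F$ be a channel on $[k]$, that is, a stochastic matrix. Let $T^F_R$ be obtained from $T_R$ by passing the marks independently through $F$. Let $\mu^F_{R,i}$ be its law when the root is in community $i$, and let $X^F_R$ be the corresponding posterior. We omit $F$ when it is the identity. The first fact explains the form of \eqref{eq:tlw}.

\begin{lemma}\label{lem:identity}
For all $R\ge1$, all channels $F$, and all $\lambda\in(0,1)$,
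\[
\sum_x\mu^F_{R,i}(x)^{1-\lambda}\mu^F_{R,j}(x)^{\lambda}=\exp\big(-d\,\E\,\psi_{ij\lambda}(X^F_{R-1})\big).
\]
\end{lemma}

\begin{proof}
The tree $T^F_R$ is determined by the number of children of the root whose subtree equals $x'$, for each marked tree $x'$ of depth $R-1$. When the root is in community $i$, these numbers are independent Poisson variables with means
\[
d\sum_m\pi_mq_{im}\mu^F_{R-1,m}(x')=d\,\P(T^F_{R-1}=x')\,(Qp)_i ,
\]
where $p$ is the value of $X^F_{R-1}$ at $x'$. For Poisson laws with means $u$ and $u'$, the sum in the lemma equals $\exp(-(1-\lambda)u-\lambda u'+u^{1-\lambda}u'^{\lambda})$. Taking the product over $x'$ proves the claim.
\end{proof}

The \emph{error} of a channel is the least probability of error in guessing the class of its input from its output, when the input has law $\pi$. The second fact, proved in the Appendix, says that noise on the boundary does no harm.

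\begin{lemma}\label{lem:robust}
Let $\mathcal C$ be one of the following families of channels.
\begin{enumerate}
\item[(a)] The model is symmetric, and $\mathcal C$ consists of the channels with error at most a fixed $\epsilon_1<\frac12$.
\item[(b)] We have $d\ge d_1$, and $\mathcal C$ consists of the channels with error at most $\epsilon_1$. Here $d_1$ and $\epsilon_1>0$ are suitable constants depending on $\pi$ and $Q$.
\item[(c)] Either $d\le1$, or the model is symmetric and $d\bar q\theta^2\le1$; and $\mathcal C$ consists of all channels.
\end{enumerate}
Then $\liminf_{R\to\infty}\inf_{F\in\mathcal C}\E\,\psi_{ij\lambda}(X^F_R)\ge\E\,\psi_{ij\lambda}(X)$ for all $i,j,\lambda$.
\end{lemma}

We also use three published results.

\smallskip\noindent\emph{(F1)} Suppose that a matrix $\bar Z$ with at most $n$ rows has exactly $k$ distinct rows. Suppose that each occurs at least $cn$ times, and that their mutual distances are at least $\Delta$. Then spectral clustering of $Z$ misclassifies at most $C\|Z-\bar Z\|^2/\Delta^2$ rows, where $C=C(k,c)$. This follows from \cite[Lemma 5.3]{LR}, since the rank-$k$ approximation of $Z$ is within squared Frobenius distance $8k\|Z-\bar Z\|^2$ of $\bar Z$.

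\smallskip\noindent\emph{(F2)} Consider a graph on between $n/2$ and $n$ vertices with independent edges of probability at most $d_n/n$, where $d_n\to d$ and $d$ is a large constant. Delete the edges at vertices of degree more than $2d_n$. Then w.h.p. the resulting adjacency matrix is within operator norm $C\sqrt d$ of the original expected adjacency matrix, for an absolute constant $C$ \cite[Theorem 1.1]{LLV}.

\smallskip\noindent\emph{(F3)} Consider the symmetric two-community SBM with fixed parameters strictly above the Kesten--Stigum threshold, and with community proportions $\frac12+O(n^{-1/3})$. The estimator of \cite[Theorem 5]{BLM} classifies at least a fraction $\frac12+\delta$ of the vertices correctly w.h.p., up to renaming the communities. Here $\delta>0$ depends on the parameters.

\smallskip
For the output of Algorithm \ref{alg:enc}, let $P_i(y)$ be the fraction of the vertices of community $i$ that receive the symbol $y$.

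\begin{lemma}\label{lem:enc}
Assume one of the cases (i)--(iii). Fix $\zeta>0$ and numbers $\lambda_{ij}\in(0,1)$. If $R$ is large enough, and then $K$ and $N$ are large enough, the output of Algorithm \ref{alg:enc} on a label with matrix $Q$ satisfies w.h.p.
\begin{equation}\label{eq:good}
\sum_yP_i(y)^{1-\lambda_{ij}}P_j(y)^{\lambda_{ij}}\le\exp\big(-d\,\E\,\psi_{ij\lambda_{ij}}(X)+\zeta\big)\qquad\text{for all }i\ne j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the family in Lemma \ref{lem:robust} that corresponds to the rough clustering in use. In family (a), take $\epsilon_1=\frac12-\frac\delta2$, where $\delta$ is given by (F3) for the matrix $\alpha dQ$. Take $R$ so large that
\begin{equation}\label{eq:R}
d\,\E\,\psi_{ij\lambda_{ij}}(X^F_{R-1})\ge d\,\E\,\psi_{ij\lambda_{ij}}(X)-\zeta/2\qquad\text{for all }F\in\mathcal C\text{ and }i\neq j.
\end{equation}

Consider any property of a vertex that is determined by the edges, communities, and groups within a bounded distance of it. The number of vertices with this property has variance $O(n)$. To see this, generate the edges from one uniform variable for each pair and apply the Efron--Stein inequality. Resampling the data of a vertex changes the count by at most the size of a ball of bounded radius in $G(n,d_n/n)$, which has bounded second moment. Resampling the variable of a pair has an effect only with probability $O(1/n)$, and the change is then bounded by the sizes of two such balls.

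Fix a group $g$. By this variance bound and local convergence to the tree, the following statements hold w.h.p.
\begin{enumerate}
\item We have $|U_g|\le C_Rn/K$. In case (i), the sizes of the two communities in $V\setminus U_g$ differ by at most $n^{2/3}$.
\item Let $x$ be a marked tree with at most $N$ vertices. Among the vertices of group $g$ and community $i$, a fraction $\mu_{R,i}(x)+o(1)$ have view $x$ when the boundary is marked by $\sigma$.
\item Among the same vertices, at most a fraction $\zeta'$ receive the symbol $(g,*)$, where $\zeta'\to0$ as $K,N\to\infty$.
\end{enumerate}

Condition on $\sigma$, the groups, the set $U_g$, and the edges incident to $U_g$. The edges of $G[V\setminus U_g]$ are still independent and have their original probabilities. Let $F_{im}$ be the fraction of the vertices of community $i$ in $V\setminus U_g$ that have $\xi_g=m$. We claim that $F\in\mathcal C$ w.h.p. when $K$ is large. For family (a), the thinned graph has edge probabilities $\alpha dq_{ij}/n'$, so (F3) applies. For family (b), the block matrix of edge probabilities has one distinct row for each class, with squared distances at least $cd^2/n$. By (F1) and (F2), at most $Cn/d$ vertices are misclassified, where $C$ depends only on $\pi$ and $Q$. This suffices if $d_0$ is large. For family (c) there is nothing to prove.

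The rough clustering treats the vertices symmetrically. Hence, given also $F$, the values of $\xi_g$ are arranged uniformly at random within each community of $V\setminus U_g$. The marks of any bounded set of vertices are therefore within $o(1)$, in total variation, of independent outputs of $F$. The views reported by group $g$ are disjoint, so Chebyshev's inequality and statement (2) give w.h.p.
\[ KP_i(g,x)\le\mu^F_{R,i}(x)+o(1).\]
By statement (3), Lemma \ref{lem:identity}, and \eqref{eq:R}, the symbols of group $g$ contribute at most
\[ K^{-1}\Big(\exp\big(-d\,\E\,\psi_{ij\lambda_{ij}}(X)+\zeta/2\big)+\zeta'+o(1)\Big)\]
to the left side of \eqref{eq:good}. Sum over $g$, and take $\zeta'$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $t>\tlw(d)$, we can choose $\lambda_{ij}\in(0,1)$ and $\zeta,\eta>0$ such that for large $n$,
\begin{equation}\label{eq:margin}
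sd\sum_a\E\,\psi^{(a)}_{ij\lambda_{ij}}(X^{(a)})-4\zeta L\ge(1+\eta)\log n\qquad\text{for all }i\ne j.
\end{equation}
Choose $R,K,N$ so that Lemma \ref{lem:enc} holds for every kind. Let $P^\ell_i$ be the symbol frequencies for label $\ell$, and call $\ell$ \emph{good} if they satisfy \eqref{eq:good}. By Markov's inequality, w.h.p. all but $o(L)$ labels are good. Let $\mathcal G$ be this event. Below we condition on $\sigma$, and assume that each community $i$ has at least $\pi_in/2$ vertices.

The graphs $G_\ell$ are slightly dependent, because they have no edges in common. Let $p_\ell$ be the probability that a given pair has label $\ell$. Let $\mathbb Q$ be the law under which the graphs are independent and this pair is an edge of $G_\ell$ with probability $p_\ell/(p_0+p_\ell)$. Let $\mathcal N$ be the event that no pair is an edge of two graphs. Our model is exactly $\mathbb Q(\,\cdot\mid\mathcal N)$, and $\mathbb Q(\mathcal N)\ge e^{-C\log^2n}$.

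\smallskip\noindent\emph{The initial clustering.}
Let $\bar Z_{v,(\ell,y)}=P^\ell_{\sigma_v}(y)$, and consider the Gram matrix $(Z-\bar Z)^T(Z-\bar Z)$. Its diagonal blocks, one for each label, have norm $O(n)$. Under $\mathbb Q$ and given the frequencies, the vectors $y^\ell$ are independent and are arranged uniformly within communities. So each entry outside the diagonal blocks is a sum of $k$ centered hypergeometric variables. By Hoeffding's inequality, all these entries are at most $n^{2/3}$ in absolute value, except with probability $e^{-cn^{1/3}}$. This remains true after conditioning on $\mathcal N$. Hence $\|Z-\bar Z\|^2=O(n)$ w.h.p.

For each $i\ne j$, by \eqref{eq:margin} there is a kind for which the right side of \eqref{eq:good} is less than $1$. The left side is at least $\sum_y\min\{P_i(y),P_j(y)\}$, so $\|P^\ell_i-P^\ell_j\|\ge c$ for the good labels of this kind. On $\mathcal G$, the distinct rows of $\bar Z$ therefore have squared distances at least $cL$. By (F1), Step 1 of Algorithm \ref{alg:dec} misclassifies $O(n/L)$ vertices. After renaming the parts, $\hat P^\ell_i(y)=P^\ell_i(y)+O(1/L)$ uniformly.

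On this event, an error at a vertex $v$ of community $i$ implies the event
\[
\mathcal E_v=\Big\{\sum_\ell\log\frac{P^\ell_j(y^\ell_v)+\gamma}{P^\ell_i(y^\ell_v)+\gamma}\ge-\zeta L\ \text{ for some }j\ne i\Big\}.
\]

\smallskip\noindent\emph{Independent symbols.}
Fix frequencies for which $\mathcal G$ holds, and suppose that the symbols $y^\ell_v$ are drawn independently from $P^\ell_i$. Markov's inequality with exponent $\lambda=\lambda_{ij}$ bounds the probability of the event for a given $j$ by
\[
e^{\zeta L}\prod_\ell\sum_y\big(P^\ell_i(y)+\gamma\big)^{1-\lambda}\big(P^\ell_j(y)+\gamma\big)^{\lambda}.
\]
Take $\gamma$ small. By uniform continuity, the factor of a good label of kind $a$ is then at most $\exp(-d\,\E\psi^{(a)}_{ij\lambda}(X^{(a)})+2\zeta)$, and every factor is at most $2$. By \eqref{eq:margin}, the event $\mathcal E_v$ has probability at most $kn^{-1-\eta}$.

\smallskip\noindent\emph{Switching.}
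We now transfer this bound to the model. Let $\omega=(G_\ell,y^\ell)_{\ell\in[L]}$. Choose $v_1,\dots,v_L$ independently and uniformly from the community of $v$. Let $\tau\omega$ be obtained by exchanging the vertices $v$ and $v_\ell$ in $(G_\ell,y^\ell)$, for each $\ell$. For fixed $v_1,\dots,v_L$, the map $\tau$ is an involution that preserves $\mathbb Q$ and all the frequencies.

Let $\mathcal H$ be the event that $\bigcup_\ell G_\ell$ has maximum degree at most $\log^2n$; it holds w.h.p. Suppose that $\omega\in\mathcal N\cap\mathcal H$. With probability at least $\frac12$, the vertices $v,v_1,\dots,v_L$ have mutual distances at least $3$ in this union, and then $\tau\omega\in\mathcal N$. Therefore
\begin{align*}
\mathbb Q(\mathcal E_v\cap\mathcal G\cap\mathcal H\cap\mathcal N)
&\le2\,\mathbb Q(\omega\in\mathcal E_v\cap\mathcal G,\ \tau\omega\in\mathcal N)\\
&=2\,\mathbb Q(\tau\omega\in\mathcal E_v\cap\mathcal G,\ \omega\in\mathcal N)
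\le2kn^{-1-\eta}\,\mathbb Q(\mathcal N).
\end{align*}
The last step holds because, for fixed $\omega$, the symbols of $v$ in $\tau\omega$ are independent with laws $P^\ell_i$. Dividing by $\mathbb Q(\mathcal N)$ and summing over $v$ completes the proof.
\end{proof}

\section{Proof of Impossibility}\label{sec:lower}

We show that a genie who knows $\sigma_{-v}$ learns essentially no more about $\sigma_v$ from a short summary than from the tree $T_R$ around $v$. This holds only on average over vertices, whereas exact recovery is decided by a polynomially small fraction of them. The last part of the proof overcomes this, using the fact that no single label can tell which vertices these are.

\subsection{Summaries of Exchangeable Data}
In the next lemma, $\Omega$ is the data, $Y$ is hidden, $\kappa$ is a coloring of the vertices, and $O$ is auxiliary information. We write $Y_c$ for the restriction of $Y$ to the vertices of color $c$. The lemma says that a summary of $o(n\log n)$ bits cannot convey the correlations between vertices of different colors.

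\begin{lemma}\label{lem:replica}
Let $\Omega$ and $O$ be discrete random variables on whose values the permutations of $V$ act. Let $Y\in\mathcal Y^n$ with $\mathcal Y$ finite, and let $\kappa\in[K]^n$ be a function of $\Omega$. Suppose that the law of $(\Omega,O,\kappa,Y)$ is invariant under permutations of $V$. Then for every function $M$ of $\Omega$, all distributions $\nu_1,\dots,\nu_K$ on $\mathcal Y$, and every integer $J\ge1$,
\begin{align*}
\E\,\KL\Big(P_{Y\mid\kappa,M,O}\,\Big\|\bigotimes_{u\in V}\nu_{\kappa(u)}\Big)
\le{}&\sum_{c=1}^K\E\,\KL\Big(P_{Y_c\mid\Omega}\,\Big\|\bigotimes_{u:\kappa(u)=c}\nu_c\Big)+(K+1)\,I(Y;O\mid\Omega)\\
&+\frac{H(M)+I(\Omega;O)+K|\mathcal Y|^J\log(n+1)}{J}.
\end{align*}
\end{lemma}

Note that $M$ is not required to respect the symmetry.

\begin{proof}
Let $\mathbf Y=(Y^1,\dots,Y^J)$ consist of independent samples from $P_{Y\mid\Omega,O}$. We bound $H(\mathbf Y\mid\kappa)$ in two ways.

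Regard $\mathbf Y_c$ as a sequence of elements of $\mathcal Y^J$, and let $N_c$ be its histogram. This histogram takes at most $(n+1)^{|\mathcal Y|^J}$ values. The law of $(\kappa,\mathbf Y)$ is permutation invariant. Hence, given $\kappa$ and all the histograms, the sequences $\mathbf Y_c$ are independent, and each is uniform among the sequences with its histogram. It follows that
\[
H(\mathbf Y\mid\kappa)\ge\sum_cH(\mathbf Y_c\mid\kappa,N_c)\ge\sum_cH(\mathbf Y_c\mid\kappa)-K|\mathcal Y|^J\log(n+1).
\]
Moreover,
\[
H(\mathbf Y_c\mid\kappa)\ge J\,H(Y_c\mid\Omega,O)\ge J\,H(Y_c\mid\Omega)-J\,I(Y;O\mid\Omega).
\]
In the other direction, each $(Y^p,\kappa,M,O)$ has the law of $(Y,\kappa,M,O)$, so
\[
H(\mathbf Y\mid\kappa)\le J\,H(Y\mid\kappa,M,O)+H(M)+I(\mathbf Y;O\mid\kappa).
\]
Since the samples are independent given $(\Omega,O)$,
\[
I(\mathbf Y;O\mid\kappa)\le I(\Omega;O)+I(\mathbf Y;O\mid\Omega)\le I(\Omega;O)+J\,I(Y;O\mid\Omega).
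\]
Together these give a lower bound on $H(Y\mid\kappa,M,O)$. Subtracting it from $-\E\sum_u\log\nu_{\kappa(u)}(Y_u)$ proves the lemma.
\end{proof}

\subsection{The Information in One Summary}
From now on $d_n\to d\in(0,\infty)$. We generate the labels in three steps.
\begin{enumerate}
\item Each pair of vertices chooses an \emph{owner} uniformly from $[L]$. Let $O_\ell$ be the graph of pairs owned by $\ell$.
\item Each pair becomes a \emph{candidate} of its owner with probability $2Ld_n/n$.
\item A candidate of a label $\ell$ of kind $a$, with endpoints in communities $i,j$, becomes an edge of $G_\ell$ with probability $q^{(a)}_{ij}/2$.
\end{enumerate}
This produces the correct law. Only the third step involves $\sigma$. Given $\sigma$ and the owners, the data of different labels are independent. By averaging, we may assume that the algorithm is deterministic.

Fix $R\ge2$ and a finite set $\cX$ of possible values of $T_R$, each with at most $N$ vertices. Fix $\epsilon\in(0,\frac14]$, and let $W$ contain each vertex independently with probability $\epsilon$. \emph{In this section, constants may depend on $R$ and $\cX$, but not on $\epsilon$ or on the algorithm.} The limit $n\to\infty$ is taken with $\epsilon$ fixed.

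In this subsection we fix one label and drop the index $\ell$. Let $x(v)$ be the isomorphism class of the view of $v$ in $G$, with its boundary marked by $\sigma$. Call $v\in W$ \emph{clean} if the following hold:
\begin{itemize}
\item no other vertex of $W$ is within distance $2R$ of $v$ in $G$;
\item no candidate joins $v$ to another vertex of $W$;
\item $x(v)\in\cX$.
\end{itemize}
Let $W_0$ be the set of clean vertices, and let $U$ be the set of vertices at distance less than $R$ from $W_0$. For each $v\in W_0$, choose a uniformly random isomorphism from its marked view to a fixed representative of $x(v)$. For each $u\in U$ in this view, let $\kappa_0(u)$ consist of $x(v)$ and the image of $u$. For $u\notin U$, let $\kappa_0(u)=*$. Thus $\kappa_0$ says where a vertex lies within its view, but not which vertices share a view.

We give the second stage of the algorithm the enlarged summary
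\[ D=(M,O,\kappa_0).\]
The boundary of a vertex that satisfies the first condition is disjoint from $W$. So the rule that produces $D$ from $W$, $O$, the candidates, and $G$ uses $\sigma$ only through $\sigma_{V\setminus W}$.

Let $\hat\pi^v$ be the conditional law of $\sigma_v$ given $(D,W,\sigma_{-v})$. Let $\pi^x$ be the value of $X_R$ when $T_R=x$.

\begin{lemma}\label{lem:one}
If $M$ has $b$ bits, then for large $n$,
\[
\E\sum_{v\in W}\one\{x(v)\in\cX\}\,\big\|\hat\pi^v-\pi^{x(v)}\big\|^2\le C\Big(\epsilon^2n+\frac b{\log n}\Big).
\]
\end{lemma}

\begin{proof}
The expected number of $v\in W$ that violate one of the first two conditions is at most $C\epsilon^2n$. So it suffices to sum over $W_0$.

\smallskip\noindent\emph{Step 1: different views are nearly independent.}
Let $\kappa(u)=\kappa_0(u)$ for $u\in U$, and $\kappa(u)=(\one\{u\in W\},\sigma_u)$ otherwise. The number of colors is bounded, and $\kappa$ determines $W$, $W_0$, and $U$. Let $\Omega$ consist of $G$, $\kappa$, and the candidates with both endpoints in $W$. Changing $\sigma_U$ does not affect the construction of $\kappa$, so
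\begin{equation}\label{eq:post}
\P(\sigma_U\mid\Omega)\ \propto\ \prod_{u\in U}\pi_{\sigma_u}\ \prod_{uu'\in G}q_{\sigma_u\sigma_{u'}}\ \prod_{uu'\notin G}\Big(1-\frac{d_nq_{\sigma_u\sigma_{u'}}}n\Big).
\end{equation}
The last two products run over pairs that meet $U$ and are not contained in $W$. Pairs that meet $U$ and are contained in $W$ are known not to be candidates, and contribute no factor.

Let $\Gamma$ be the law of $\sigma_U$ obtained by replacing the last product in \eqref{eq:post} with $\prod_{u\in U}e^{-d(Q\pi)_{\sigma_u}}$. Under $\Gamma$ the views of the clean vertices are independent, and the communities in the view of $v$ have their posterior law in the tree given $T_R=x(v)$.

Let $\bar\pi$ be the vector of actual community proportions. Uniformly in $\sigma_U$, this replacement changes the logarithm of the weight by at most
\[
C|U|\Big(\frac{|U|+|W|+1}{n}+\|\bar\pi-\pi\|+|d_n-d|\Big).
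\]
The relative entropy between the two normalized laws is at most twice this quantity. Since $|U|\le N|W|$, we obtain
\begin{equation}\label{eq:gamma}
\E\,\KL(P_{\sigma_U\mid\Omega}\,\|\,\Gamma)\le C\epsilon^2n .
\end{equation}

\smallskip\noindent\emph{Step 2: the summary does not link the vertices of a view.}
For $v\in W_0$, let $h_v(m)$ be the number of neighbors of $v$ in community $m$. Put $Y_v=h_v$ for $v\in W_0$, and $Y_u=\sigma_u$ for $u\notin W_0$. These variables take values in a fixed finite set $\mathcal Y$. The law of $Y_u$ under $\Gamma$ depends only on the color of $u$; call it $\nu_{\kappa(u)}$. It is a point mass if $u\notin U$. Vertices of $U$ with the same color lie in different views, so their variables are independent under $\Gamma$. By data processing, each term of the sum in Lemma \ref{lem:replica} is bounded by \eqref{eq:gamma}.

Next we bound the terms involving $O$. The variable $\Omega$ is generated from the set of all candidates and from randomness independent of $O$. Learning that a pair is a candidate, which has probability $2d_n/n$, multiplies the probability of its status in $O$ by at most $L$. Learning that it is not a candidate multiplies this probability by at most $(1-2d_n/n)^{-1}$. Summing over pairs gives
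\[ I(\Omega;O)=O(n\log L)=o(n\log n).\]
Given $(\sigma,\Omega)$, the pairs belong to $O$ independently. Edges and revealed candidates belong to $O$ with certainty, and every other pair does so with probability $1/L+O(1/n)$. Replacing the latter probability by $1/L$ gives a law that depends only on $\Omega$, at a cost of $O(L/n^2)$ in relative entropy for each pair. Hence
\[ I(Y;O\mid\Omega)\le I(\sigma;O\mid\Omega)=O(L).\]

Apply Lemma \ref{lem:replica} with $J=\lfloor\log n/(2\log|\mathcal Y|)\rfloor$, so that $|\mathcal Y|^J\le\sqrt n$. Put $\cF=(\kappa,M,O,\sigma_{V\setminus W_0})$ and $h=(h_v)_{v\in W_0}$, and abbreviate $\nu_v=\nu_{\kappa(v)}$. The chain rule gives
\begin{equation}\label{eq:h}
\E\,\KL\Big(P_{h\mid\cF}\,\Big\|\bigotimes_{v\in W_0}\nu_v\Big)\le C\Big(\epsilon^2n+\frac b{\log n}\Big).
\end{equation}

\smallskip\noindent\emph{Step 3: revealing the other communities.}
We still have to condition on $\sigma_{W_0\setminus\{v\}}$. This needs care: a single parity bit changes the relative entropy very little, yet it determines each coordinate from the others. What excludes this is that $\sigma_v$ is a noisy function of $h_v$.

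Let $o_v(m)$ be the number of vertices of community $m$ outside $W$ that are joined to $v$ in $O$. Given $(\Omega,O,\sigma_{V\setminus W_0})$, the variables $\sigma_v$ for $v\in W_0$ are exactly independent, since no candidate joins two clean vertices. Their laws are
\[
\rho_v(i\mid h_v)\ \propto\ \pi_i\prod_mq_{im}^{h_v(m)}\Big(1-\frac{Ld_nq_{im}}n\Big)^{o_v(m)-h_v(m)} .
\]
These laws depend only on $(\cF,h)$, so the same description holds given $(\cF,h)$.

The event that $|o_v(m)-\pi_mn/L|\le2\epsilon\pi_mn/L$ for all $v\in W$ and all $m$ is determined by $\cF$ and holds w.h.p. Its complement contributes $o(n)$ to the sum in the lemma. So fix a value of $\cF$ for which it holds. For all count vectors $h'$ with sum at most $N$, we then have
\begin{equation}\label{eq:rho}
\rho_v(i\mid h')\ge\frac\delta k,\qquad|\rho_v(i\mid h')-\rho(i\mid h')|\le C\epsilon,\qquad\text{where }\ \rho(i\mid h')\propto\pi_ie^{-d(Q\pi)_i}\prod_mq_{im}^{h'(m)} .
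\end{equation}
Here $\delta\in(0,1)$ is a constant. By the first inequality, each $\sigma_u$ with $u\in W_0$ can be generated as follows: with probability $\delta$ it is uniform, and otherwise it is drawn from a law determined by $h_u$.

Let $S_p$ be an independent random subset of $W_0\setminus\{v\}$ that contains each element with probability $p$. With $\cF$ fixed, define
\[ g_v(p)=\E\,\KL\big(P_{h_v\mid\cF,S_p,h_{S_p}}\,\|\,\nu_v\big).\]
By convexity, $g_v$ is nondecreasing. Order $W_0$ according to independent uniform times in $[0,1]$ and apply the chain rule. This gives
\[ \sum_{v\in W_0}\int_0^1g_v(p)\,dp=\KL\Big(P_{h\mid\cF}\,\Big\|\bigotimes_v\nu_v\Big).\]
The vector $\sigma_{W_0\setminus\{v\}}$ can be generated from $(S_{1-\delta},h_{S_{1-\delta}})$ and independent randomness. By convexity again,
\begin{equation}\label{eq:pin}
\sum_{v\in W_0}\E\,\KL\big(P_{h_v\mid\cF,\sigma_{-v}}\,\|\,\nu_v\big)\le\sum_{v\in W_0}g_v(1-\delta)\le\frac1\delta\,\KL\Big(P_{h\mid\cF}\,\Big\|\bigotimes_v\nu_v\Big).
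\end{equation}

For $v\in W_0$, conditioning on $(\cF,\sigma_{-v})$ is the same as conditioning on $(D,W,\sigma_{-v})$. Therefore
\[
\hat\pi^v=\sum_{h'}\P(h_v=h'\mid\cF,\sigma_{-v})\,\rho_v(\cdot\mid h'),
\qquad\text{while}\qquad
\pi^{x(v)}=\sum_{h'}\nu_v(h')\,\rho(\cdot\mid h').
\]
The lemma follows from Pinsker's inequality together with \eqref{eq:h}, \eqref{eq:rho}, and \eqref{eq:pin}.
\end{proof}

We now express Lemma \ref{lem:one} in terms of likelihood ratios. To handle lists we move $w$ vertices at once, where $w$ is a fixed integer on which constants may depend. For a single estimate, $w=1$ suffices.

Fix $i\ne j$, and let $z(x)=\log(\mu_{R,i}(x)/\mu_{R,j}(x))$. A \emph{tuple} is a sequence $S=(v_1,\dots,v_w)$ of distinct vertices of $W$ in community $i$. Let $\sigma^S$ be obtained from $\sigma$ by moving these vertices to community $j$. Define
\[
\Lambda_S=\log\frac{\P(D\mid\sigma,W)}{\P(D\mid\sigma^S,W)},\qquad
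E_S=\Big(\Lambda_S-\sum_{v\in S}z(x(v))\Big)_+ .
\]
We use this definition of $E_S$ when $x(v)\in\cX$ for all $v\in S$ and no member of $S$ lies in the view of another. Otherwise we set $E_S=0$.

\begin{lemma}\label{lem:llr}
If $M$ has $b$ bits, then for large $n$,
\[ \E\sum_SE_S\le C(\epsilon n)^w\Big(\epsilon+\frac b{\epsilon n\log n}\Big)^{1/2}.\]
\end{lemma}

\begin{proof}
Fix $\sigma$, $W$, and $S$, and move the vertices one at a time. Let $\sigma'$ and $\sigma''$ be the assignments just before and just after $v=v_p$ is moved. The corresponding term of $\Lambda_S$ is
\[
\Lambda=\log\frac{\P(D\mid\sigma',W)}{\P(D\mid\sigma'',W)}=\log\frac{\hat\pi^v_i\,\pi_j}{\hat\pi^v_j\,\pi_i},
\]
where $\hat\pi^v$ is evaluated at $\sigma'_{-v}$. The same formula with $\pi^x$ in place of $\hat\pi^v$ gives $z(x)$. For $x\in\cX$ the entries of $\pi^x$ are bounded below. Treating separately the cases in which $\hat\pi^v$ is close to $\pi^x$ and far from it, we get
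\[ (\Lambda-z(x))_+\le C\,\|\hat\pi^v-\pi^x\|\,(1+\Lambda_+).\]
On the event where $E_S$ can be nonzero, $x(v)$ is the same for $\sigma$ and $\sigma'$.

Consider the data consisting of $O$, the candidates, and $G$. For any two of the assignments $\sigma,\sigma',\sigma''$, the likelihood ratio of these data is at most $C^{B}$, where $B$ is the number of candidates that meet $S$. This bound has bounded moments of every order. The rule that produces $D$ from the data is the same for all three assignments. So data processing for the $\chi^2$-divergence gives $\E[e^\Lambda\mid\sigma',W]\le C$.

Now change measure from $\sigma$ to $\sigma'$ and apply the Cauchy--Schwarz inequality. The contribution of this term to $\E[E_S\mid\sigma,W]$ is at most $C\sqrt{e(\sigma',W,v)}$, where
\[
e(\sigma',W,v)=\E\big[\one\{x(v)\in\cX\}\,\|\hat\pi^v-\pi^{x(v)}\|^2\ \big|\ \sigma',W\big].
\]
For fixed $S$ and $p$, the map $\sigma\mapsto\sigma'$ is injective and changes the prior probability by a bounded factor. Hence
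\[
\E\sum_SE_S\le C\,\E\Big[|W|^{w-1}\sum_{v\in W}\sqrt{e(\sigma,W,v)}\Big]\le C\big(\E|W|^{2w-1}\big)^{1/2}\Big(\E\sum_{v\in W}e(\sigma,W,v)\Big)^{1/2}.
\]
Lemma \ref{lem:one} completes the proof.
\end{proof}

\subsection{Combining the Labels}
We restore the index $\ell$. Call $(\sigma,O_1,\dots,O_L)$ \emph{regular} if for all $v,\ell,m$, the number of $O_\ell$-neighbors of $v$ in community $m$ is within a factor $1\pm n^{-1/4}$ of $\pi_mn/L$. By the Chernoff bound, this holds w.h.p.

Let $\tilde\mu^\ell_i$ be the law $\mu_{R,i}$ for the kind of $\ell$, computed with $d_n$ in place of $d$. Condition on a regular configuration and on $W$. For any bounded number of distinct vertices $v_1,v_2,\dots$ of community $i$, and any $x_1,x_2,\ldots\in\cX$, we then have
\begin{equation}\label{eq:local}
\P\big(x_\ell(v_p)=x_p\text{ for all }p\big)=\big(1+O(n^{-1/4})\big)\prod_p\tilde\mu^\ell_i(x_p).
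\end{equation}
Indeed, explore the views by breadth-first search, which takes a bounded number of steps. A vertex of community $i'$ has a binomial number of new neighbors in community $m$, with $(1+O(n^{-1/4}))\pi_mn/L$ trials and success probability $Ld_nq_{i'm}/n$. The probability of any bounded value is within a factor $1+O(n^{-1/4})$ of the Poisson probability. The chance of finding an extra edge between vertices already discovered is $O(L/n)$, while the right side of \eqref{eq:local} is bounded below.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\beta\le\frac1{16}$, and we put $\epsilon=\sqrt\beta$.

\smallskip\noindent\emph{Choice of $R$ and $\cX$.}
The convergence $\E\psi_{ij\lambda}(X_R)\to\E\psi_{ij\lambda}(X)$ is uniform in $\lambda$. Since $t<\tlw(d)$, there are $i\ne j$ and $R\ge2$ such that
\[
f(\lambda):=d\sum_a\E\,\psi^{(a)}_{ij\lambda}\big(X^{(a)}_{R-1}\big)<\frac dt\qquad\text{for all }\lambda\in[0,1].
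\]
Let $\mu_i=\bigotimes_a\mu^{(a)}_{R,i}$, and define $\mu_j$ in the same way. These laws have the same support, and Lemma \ref{lem:identity} gives $f(\lambda)=-\log\sum\mu_i^{1-\lambda}\mu_j^\lambda$.

The two laws are distinct. Indeed, the expected numbers of marks at depth $R$ form row $i$ of $(dQ\operatorname{diag}(\pi))^R$. Since $Q\operatorname{diag}(\pi)$ is diagonalizable, rows $i$ and $j$ of this power agree only if rows $i$ and $j$ of $Q$ agree, and this fails for some kind. So $f$ is strictly concave and has its maximum at some $\lambda^*\in(0,1)$.

Consider the product law proportional to $\mu_i^{1-\lambda}\mu_j^\lambda$. Under it, $\log(\mu_i/\mu_j)$ has mean $f'(\lambda)$. Its relative entropy with respect to $\mu_i$ is $f(\lambda)-\lambda f'(\lambda)$. Take $\lambda$ slightly larger than $\lambda^*$, and condition each factor on a large finite set $\cX$. We obtain $\eta>0$ and laws $\omega^{(a)}$ on $\cX$ such that
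\[
\sum_a\E_{\omega^{(a)}}z^{(a)}<-2\eta r,\qquad\sum_a\KL\big(\omega^{(a)}\,\|\,\mu^{(a)}_{R,i}\big)<(1-2\eta)\frac dt .
\]

Call a sequence $(x_\ell)\in\cX^L$ \emph{misleading} if $\sum_\ell z_\ell(x_\ell)\le-\eta L$. Let $p_n$ be the probability of a misleading sequence under $\bigotimes_\ell\tilde\mu^\ell_i$. On $\cX^L$, replacing $d_n$ by $d$ changes probabilities by a factor $e^{o(L)}$. Changing measure to the laws $\omega^{(a)}$ and using the law of large numbers, we find that for large $n$,
\[
p_n\ge\exp\big(-(1-2\eta)sd/t-o(L)\big)\ge n^{-1+\eta}.
\]
Fix an integer $w>A/\eta$.

\smallskip\noindent\emph{Many vertices have misleading views.}
Let $\mathcal B$ be the set of $v\in W$ in community $i$ for which $(x_\ell(v))_{\ell\in[L]}$ is misleading. Condition on a regular configuration and on $W$. The labels are then independent, and $(1+O(n^{-1/4}))^L=1+o(1)$. By \eqref{eq:local}, any fixed number $p$ of vertices of $W$ in community $i$ all belong to $\mathcal B$ with probability $(1+o(1))p_n^p$. Chebyshev's inequality gives $|\mathcal B|\ge\frac12\pi_i\epsilon np_n$ w.h.p.

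Let $\mathcal S$ be the set of tuples in $\mathcal B$ in which no member lies in a view of another, for any label. The views of a vertex of $\mathcal B$ contain at most $NL$ vertices in total. So w.h.p.
\begin{equation}\label{eq:many}
|\mathcal S|\ge c(\epsilon np_n)^w .
\end{equation}

\smallskip\noindent\emph{The summaries cannot single out these vertices.}
Keep the same conditioning, and fix a tuple $S$ and a label $\ell$. The variable $E^\ell_S$ depends only on the data of label $\ell$. The event $S\subseteq\mathcal B$ depends on these data only through $(x_\ell(v))_{v\in S}$. By \eqref{eq:local}, every value of this vector in $\cX^w$ has probability at least $c$. Hence, given all the data of label $\ell$, the event $S\subseteq\mathcal B$ still has probability at most $Cp_n^w$. Lemma \ref{lem:llr} now gives
\begin{equation}\label{eq:total}
\E\Big[\one\{\text{regular}\}\sum_{S\in\mathcal S}\sum_\ell E^\ell_S\Big]
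\le C(\epsilon np_n)^w\sum_\ell\Big(\epsilon+\frac{b_\ell}{\epsilon n\log n}\Big)^{1/2}
\le C\sqrt\epsilon\,L\,(\epsilon np_n)^w .
\end{equation}
The last step uses concavity, the bound $\sum_\ell b_\ell\le\epsilon^2n\log^2n$, and $L\asymp\log n$.

\smallskip\noindent\emph{The posterior prefers many wrong assignments.}
By \eqref{eq:many}, \eqref{eq:total}, and Markov's inequality, with probability at least $1-C\sqrt\epsilon-o(1)$, at least half of the tuples $S\in\mathcal S$ satisfy $\sum_\ell E^\ell_S\le\eta L/2$. For these tuples,
\[ \sum_\ell\Lambda^\ell_S\le-w\eta L+\eta L/2\le-\eta L/2 .\]

Give the second stage of the algorithm all of $D_1,\dots,D_L$, $W$, and $\sigma_{V\setminus W}$. The owners are independent of $(\sigma,W)$. Given the owners and $(\sigma,W)$, the variables $D_\ell$ are independent, and the law of $D_\ell$ depends on the owners only through $O_\ell$. The logarithm of the posterior odds of $\sigma$ against $\sigma^S$ is therefore
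\[ \sum_\ell\Lambda^\ell_S+w\log(\pi_i/\pi_j),\]
which is negative for the tuples above when $n$ is large. Each assignment arises from at most $w!$ tuples. So at least $c(\epsilon n^\eta)^w>n^A$ assignments have strictly larger posterior probability than the true one.

Among lists of at most $n^A$ assignments, the one most likely to contain $\sigma$ consists of those with the largest posterior probabilities. We have shown that it contains $\sigma$ with probability at most $C\sqrt\epsilon+o(1)=C\beta^{1/4}+o(1)$. Finally, w.h.p. every community meets $V\setminus W$, and then the community partition and $\sigma_{V\setminus W}$ determine $\sigma$. So the same bound holds for lists of partitions.
\end{proof}

\section{Conclusion}

We have identified what a short summary of one label can say about a vertex: essentially, its posterior in the tree reconstruction problem. For generic parameters, summarizing the labels separately is therefore free of cost when $L=o(\log n)$, and it raises the threshold when $L$ is of order $\log n$ or larger.

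Two questions remain open. First, for models that are not symmetric and for $1<d<d_0$, we have proved only the lower bound. We do not expect it to be sharp in every such model, since reconstruction on the tree can be possible when weak recovery in the graph is not (see \cite{GP}). Second, algorithms of length $\beta n\log^2n$ interpolate between $\tlw(d)$ and $t_c$ as $\beta$ grows, and it would be interesting to find their threshold as a function of $\beta$.

\begin{thebibliography}{99}

\bibitem{ACGP} E.~Abbe, E.~Cornacchia, Y.~Gu, and Y.~Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. In \emph{Conference on Learning Theory}, 2021.

\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{Symposium on Foundations of Computer Science}, 2015.

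\bibitem{MASE} J.~Arroyo, A.~Athreya, J.~Cape, G.~Chen, C.~E. Priebe, and J.~T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{BLM} C.~Bordenave, M.~Lelarge, and L.~Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. \emph{Annals of Probability}, 46(1), 2018. arXiv:1501.06087.

\bibitem{CS} B.~Chin and A.~Sly. Optimal reconstruction of general sparse stochastic block models. arXiv:2111.00697, 2021.

\bibitem{DGMS} S.~Dhara, J.~Gaudio, E.~Mossel, and C.~Sandon. The power of two matrices in spectral algorithms for community recovery. \emph{IEEE Transactions on Information Theory}, 2023. arXiv:2210.05893.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}, 10(2), 2000.

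\bibitem{FWWZ} J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu. Distributed estimation of principal eigenspaces. \emph{Annals of Statistics}, 47(6), 2019.

\bibitem{GL} J.~Gaudio and H.~Liu. Spectral recovery in the labeled SBM. arXiv:2408.13075, 2024.

\bibitem{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{Symposium on Theory of Computing}, 2007.

\bibitem{GHL} S.~Gong, D.~Huang, and Z.~Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.

\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

\bibitem{HLM} S.~Heimlicher, M.~Lelarge, and L.~Massouli\'e. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

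\bibitem{KK} M.~Kapralov and D.~Krachun. An optimal space lower bound for approximating MAX-CUT. In \emph{Symposium on Theory of Computing}, 2019.

\bibitem{LLV} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms}, 51(3), 2017.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43(1), 2015.

\bibitem{LNSW} Y.~P. Liu, H.-A. Nguyen, N.~G. Singer, and D.~P. Woodruff. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814, 2026.

\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4), 2008.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Annals of Applied Probability}, 26(4), 2016.

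\bibitem{OAI} OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.

\bibitem{PC} S.~Paul and Y.~Chen. Spectral and matrix factorization methods for consistent community detection in multi-layer networks. \emph{Annals of Statistics}, 48(1), 2020.

\bibitem{YuP} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. \emph{IEEE Transactions on Information Theory}, 2024. arXiv:2211.15242.

\bibitem{YP16} S.-Y. Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{Zhang} A.~Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2023.

\end{thebibliography}

\section*{Appendix}

We repeatedly use the following observation. If one observation is a randomized function of another, then its posterior is a conditional expectation of the other posterior. By convexity, it has a value of $\E\psi_{ij\lambda}$ that is no larger.

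\begin{proof}[Proof of Lemma \ref{lem:robust}]
If $Q$ has only one class, then $\psi_{ij\lambda}=0$ and there is nothing to prove. So assume that it has at least two.

\smallskip\noindent(a) Write $\epsilon_1=\frac12-\eta$, and identify the two communities with $\pm1$. The output $\xi$ of a channel in $\mathcal C$ has conditional means $m_+$ and $m_-$ with $|m_+-m_-|\ge4\eta$. Given $\xi$, draw a sign with mean
\[ \frac{2\eta}{m_+-m_-}\Big(\xi-\frac{m_++m_-}2\Big)\in[-1,1].\]
This turns the channel into the binary symmetric channel $F_0$ with correlation $\eta$. Hence $\E\psi_{ij\lambda}(X^F_R)\ge\E\psi_{ij\lambda}(X^{F_0}_R)$ for all $F\in\mathcal C$.

Yu and Polyanskiy \cite[Theorem 4]{YuP} prove that in the symmetric model, the posterior of the root converges in law as $R\to\infty$ for every nontrivial symmetric channel at the leaves. They also prove that the limit does not depend on the channel. Applying this to $F_0$ and to the identity shows that $X^{F_0}_R\to X$ in law, which proves (a).

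\smallskip\noindent(b) We follow the degradation method of \cite{ACGP,GP}. Merging the communities within each class gives a tree of the same form. Given the classes, the original communities are independent, so $F$ induces a channel from the classes with the same error. Also, $Qp$ depends only on the total mass that $p$ gives to each class. We may therefore assume that the rows of $Q$ are distinct.

Let $\Phi(p)=\sum_{i<j}\sqrt{p_ip_j}$ and $\psi_{ij}=\psi_{ij,1/2}$, and put
\[ 2c_0=\min_{i\ne j}\sum_m\pi_m\psi_{ij}(e_m)>0 .\]
Let $e$ be the indicator vector of the root's community. Any posterior $X'$ satisfies
\begin{equation}\label{eq:mse}
\E\|X'-e\|^2=2\,\E\sum_{i<j}X'_iX'_j\le2\,\E\Phi(X').
\end{equation}
Since the $\psi_{ij}$ are Lipschitz, there is $\epsilon_0>0$ such that $\E\Phi(X')\le\epsilon_0$ implies $\E\psi_{ij}(X')\ge c_0$ for all $i\ne j$. If $F$ has error at most $\epsilon_1$, then $\E\|X^F_0-e\|^2\le2\epsilon_1$. By the Cauchy--Schwarz inequality, $\E\Phi(X^F_0)\le k\sqrt{\epsilon_1}$. We choose $\epsilon_1=(\epsilon_0/k)^2$.

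Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:rec}
\E\Phi(X^F_{R+1})=\sum_{i<j}\sqrt{\pi_i\pi_j}\,\exp\big(-d\,\E\psi_{ij}(X^F_R)\big).
\end{equation}
Suppose that $ke^{-c_0d}\le\epsilon_0$. By induction, for all $R\ge0$ and all $F\in\mathcal C$, including the identity,
\begin{equation}\label{eq:small}
\E\psi_{ij}(X^F_R)\ge c_0,\qquad\E\Phi(X^F_{R+1})\le ke^{-c_0d}.
\end{equation}

At an interior point of the simplex, the second derivative of $\Phi$ in a direction $u$ with $\sum_iu_i=0$ is
\[
-\frac14\sum_{i<j}\sqrt{p_ip_j}\Big(\frac{u_i}{p_i}-\frac{u_j}{p_j}\Big)^2
\le-\frac14\sum_{i<j}p_ip_j\Big(\frac{u_i}{p_i}-\frac{u_j}{p_j}\Big)^2
=-\frac14\sum_i\frac{u_i^2}{p_i}\le-\frac14\|u\|^2 .
\]
Since $X^F_R=\E[X_R\mid T^F_R]$, it follows that
\[
\Delta_R:=\E\Phi(X^F_R)-\E\Phi(X_R)\ge\tfrac18\,\E\|X_R-X^F_R\|^2 .
\]
The entries of $Q$ are positive, so $\psi_{ij}$ has bounded second derivatives on the simplex. Taylor's formula gives
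\[ 0\le\E\psi_{ij}(X_R)-\E\psi_{ij}(X^F_R)\le C\Delta_R ,\]
where $C$ does not depend on $d$. By \eqref{eq:rec} and \eqref{eq:small}, $\Delta_{R+1}\le Ckd\,e^{-c_0d}\Delta_R\le\Delta_R/2$ for large $d$. Thus $\E\|X_R-X^F_R\|^2\to0$ uniformly over $\mathcal C$, which proves (b).

\smallskip\noindent(c) If $d\le1$, then the tree is almost surely finite, and $X^F_R=X$ whenever its height is less than $R$. In the other case $X=(\frac12,\frac12)$, so that $\E\psi_{ij\lambda}(X)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Let $d'<d$. Retaining each edge of the tree with probability $d'/d$ and keeping the component of the root produces the tree with parameter $d'$. By the observation above, each term of \eqref{eq:tlw} is nondecreasing in $d$.

By \eqref{eq:mse} and \eqref{eq:small}, applied after merging classes, $\E\|QX-Qe\|^2\to0$ as $d\to\infty$. So each term of \eqref{eq:tlw} converges to the corresponding term of \eqref{eq:tc}, uniformly in $\lambda$.

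For the strict inequality, the proof of Lemma \ref{lem:identity} shows that
\[ (X_R)_i\ \propto\ \pi_i\,e^{-d(Q\pi)_i}\prod_u(Qp_u)_i ,\]
where $u$ runs over the children of the root and each $p_u$ is a probability vector. The ratios of the entries of $X_R$ are thus bounded in terms of the degree of the root, uniformly in $R\ge1$. So all entries of $X$ are positive almost surely.

H\"older's inequality gives $\psi_{ij\lambda}(p)\le\sum_mp_m\psi_{ij\lambda}(e_m)$. The inequality is strict if $p$ has positive entries, $\lambda\in(0,1)$, and rows $i$ and $j$ of $Q$ are not proportional. The last condition holds when $Q$ is invertible. Since $\E X=\pi$, the sum in \eqref{eq:tlw} is strictly smaller than the sum in \eqref{eq:tc} for all $i\ne j$ and $\lambda\in(0,1)$. Both sums are continuous and nonnegative, and they vanish at $\lambda\in\{0,1\}$. Their maxima are therefore strictly ordered as well, and $\tlw(d)>t_c$.
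\end{proof}

\end{document}
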